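# A SHARP STEPSIZE GROWTH CONDITION FOR BREGMAN OPERATOR SPLITTING WITH A LIPSCHITZ REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for Bregman operator splitting with a variable stepsize $1/\delta_k$ rely on safeguards that give $\delta_k$ finite total variation, so the stepsize must eventually settle. We show how far this requirement can be relaxed. The problem is to minimize $\phi(Bu)+H(u)$ in finite dimensions, where $\phi$ is convex and Lipschitz, $H$ is convex with a Lipschitz gradient, and the solution set is nonempty and bounded. The parameter $\delta_k$ is a Barzilai–Borwein value, kept away from zero and corrected by a line search. If $\delta_k\ge(1-\eta_k)\delta_{k-1}$ and $\eta_k\to0$, however slowly, then the iterates approach the solution set. For least squares with total variation regularization, the ergodic $\mathcal O(1/k)$ rate is retained, and a constant $\eta_k=\eta$ is also allowed below a problem-dependent threshold. No positive constant works for all problems. For every $\eta\in(0,1]$, there are a two-pixel total variation problem and a starting point for which the iterates cycle, although the line search accepts every step. The case $\eta=1$ is the BOSVS algorithm without its safeguard. For this case we also construct a strongly convex quadratic problem and a starting point for which the iterates and their ergodic means are unbounded.

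**Key words.** nonsmooth optimization, BOSVS, linearized ADMM, Barzilai–Borwein stepsize, variable metric, ergodic convergence

**AMS subject classifications.** 65K10, 65K15, 90C25

## 1. Introduction

In this paper, we ask how freely the stepsize may vary when Bregman operator splitting is applied to

$$\min_{u\in\mathbb R^N}\ \Phi(u):=\phi(Bu)+H(u).\tag{1.1}$$

Here $B$ is an $l\times N$ matrix. Except in one example, we make the following assumption.

**(A)** The function $\phi:\mathbb R^l\to\mathbb R$ is convex and $\ell$-Lipschitz, $H$ is convex with an $L$-Lipschitz gradient, and the solution set $U^*$ of (1.1) is nonempty and bounded.

The main application is image reconstruction, where

$$H(u)=\tfrac12\|Au-f\|^2,\qquad \phi(w)=\alpha\sum_i\|w_i\|,\qquad \mathcal N(A)\cap\mathcal N(B)=\{0\}.\tag{1.2}$$

The $w_i$ are disjoint blocks that make up $w$, and $\alpha>0$. This model satisfies (A) and includes isotropic and anisotropic total variation (TV). Complex images are covered by separating real and imaginary parts.

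Bregman operator splitting (BOS) [19] applies the alternating direction method of multipliers (ADMM) to the constraint $w=Bu$. It replaces $H$ by its linearization plus $\frac{\delta}{2}\|u-u^k\|^2$. The variable stepsize version BOSVS of Chen, Hager, Yashtini, Ye, and Zhang [3] obtains $\delta=\delta_k$ from the Barzilai–Borwein (BB) formula [1] and a line search. Hager, Yashtini, and Zhang [8] proved, for a least squares term $H$, that its ergodic means

$$\mathbf u_k=\frac1k\sum_{j=1}^k u^{j+1}$$

have objective error $\mathcal O(1/k)$. Their experiments show a clear gain from varying the stepsize.

BOSVS also contains a safeguard, its Step 3, which permits only finitely many increases of $\delta_k$. The theory in [3, 8] therefore concerns stepsizes that are eventually monotone. Similar restrictions occur elsewhere. Parameter changes are required to be monotone or summable for ADMM with a variable penalty [2, 9, 14], for variable indefinite proximal terms [7], and in variable metric Fejér theory [4]. These results allow more general functions than (A), but they force the parameters to converge.

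There is reason to suspect that such safeguards are unnecessary. For the proximal gradient method, a line search is enough to globalize BB steps [18], and the cycle of Dai and Fletcher [5] for projected BB steps occurs without a line search. The primal-dual methods of Malitsky and Pock [15] and of Jang, Sun, Yin, and Ryu [13] let the stepsize grow geometrically. However, they use different iterations, in which the dual stepsize is tied to the primal one. To our knowledge, the literature does not determine whether BOS needs summable changes, or whether its line search alone is enough.

We answer both questions by replacing the safeguard with the condition

$$\delta_k\ge(1-\eta_k)\delta_{k-1},\qquad 0\le\eta_k\le1.\tag{1.3}$$

This limits the growth of the stepsize $1/\delta_k$ and does not restrict its decrease. The classical argument applies when $\sum\eta_k<\infty$, while $\eta_k\equiv1$ gives BOSVS with Step 3 deleted. We prove the following.

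1. Under (A), the condition $\eta_k\to0$ implies $\operatorname{dist}(u^k,U^*)\to0$. The stepsize may cross its whole range infinitely often.
2. For every problem of the form (1.2), there is $\eta^*>0$ such that $\limsup\eta_k<\eta^*$ implies
$$\Phi(\mathbf u_k)-\min\Phi=\mathcal O(1/k),\qquad \operatorname{dist}(\mathbf u_k,U^*)=\mathcal O(1/\sqrt k).$$
3. For every constant $\eta_k=\eta\in(0,1]$ and all values of the other parameters, the method cycles on some problem of the form (1.2) from some starting point. If $\eta=1$, it can also diverge exponentially when $\phi$ is quadratic.

Thus summability is not needed for imaging problems, but the convergence theorems of [3, 8] become false if Step 3 is simply removed. We prove the convergence results for matrix-valued proximal terms, and the first result also allows a variable penalty.

The principle that slow parameter changes preserve stability is classical for exponentially stable systems [6, 11]. Two difficulties arise here. First, the usual distance estimate no longer bounds the iterates. Second, we assume no error bound for the multipliers, so we have no linear contraction with which to absorb a jump in $\delta_k$. We handle the first difficulty with a descent estimate over windows of iterations. For the second, a comparison with the exact proximal point method shows that the primal error at any one iteration is small relative to the dissipation in a long preceding window. The counterexamples are a form of parametric resonance in which the BB formula itself produces the resonant stepsizes.

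Section 2 gives the optimality system and a growth condition, and section 3 states the algorithm. Section 4 contains the window estimates. The convergence theorems are in section 5, and the counterexamples are in section 6.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|z\|_M^2=\langle z,Mz\rangle$. The null space of $A$ is $\mathcal N(A)$. We put $\Phi^*=\min\Phi$ and $\Delta z^k=z^{k+1}-z^k$. Our multiplier $y$ is $-b$ in the notation of [8]. In sections 4 and 5, the constants $c,c_0,c_1,\dots$ and those implied by $\lesssim$ are positive. They depend only on the problem and on the numbers $a,K,\sigma,\xi$ of section 3. Constants in $\mathcal O(\cdot)$ may also depend on the particular run.

## 2. The optimality system

Write $x=(u,w)$ and $z=(x,y)$, and define

$$\mathcal L(x,y)=H(u)+\phi(w)+\langle y,Bu-w\rangle,\qquad F(z)=\begin{bmatrix}\nabla H(u)+B^{\mathsf T}y\\ \partial\phi(w)-y\\ w-Bu\end{bmatrix}.$$

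The operator $F$ is maximal monotone. Since $H$ and $\phi$ are finite, its zero set is a nonempty product $Z=X^*\times Y^*$, where $X^*=\{(u,Bu):u\in U^*\}$. The Lagrangian is convex in $x$ and affine in $y$, so

$$\mathcal L(x',y)-\mathcal L(x,y')\ge\langle v,z'-z\rangle\quad\text{for all }v\in F(z)\text{ and }z'=(x',y').\tag{2.1}$$

Our $\mathcal O(1/k)$ estimate uses a growth condition in the primal variables only.

**(G)** There is $y^*\in Y^*$ such that, on each bounded set, $\operatorname{dist}(x,X^*)^2$ is at most a constant multiple of $\mathcal L(x,y^*)-\Phi^*+\|Bu-w\|^2$.

Error bounds of this type are known for sums of norms; see [20]. We include the short proof of the version needed here.

**PROPOSITION 2.1.** *Condition (G) holds for (1.2). It also holds under (A) if $H$ is strongly convex.*

*Proof.* Fix $(u^*,w^*,y^*)\in Z$. For (1.2), we have $\|y_i^*\|\le\alpha$ and

$$\mathcal L(x,y^*)-\Phi^*=\tfrac12\|A(u-u^*)\|^2+\sum_i\big(\alpha\|w_i\|-\langle y_i^*,w_i\rangle\big).$$

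If $\|y_i^*\|<\alpha$, let $\mathcal C_i=\{0\}$. If $y_i^*=\alpha e$ for a unit vector $e$, let $\mathcal C_i$ be the ray generated by $e$. In the second case, the $i$th summand equals $\alpha\big\|w_i-\|w_i\|e\big\|^2/(2\|w_i\|)$ for $w_i\ne0$.

In both cases, the summand vanishes exactly on $\mathcal C_i$. On bounded sets it dominates a positive multiple of $\operatorname{dist}(w_i,\mathcal C_i)^2$. Hence $X^*$ is the polyhedron defined by $Au=Au^*$, $Bu=w$, and $w_i\in\mathcal C_i$ for all $i$. Hoffman's bound [12] says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear constraints. This gives (G).

If $H$ is strongly convex, then $\mathcal L(x,y^*)-\Phi^*$ dominates a positive multiple of $\|u-u^*\|^2$. Also, $\|w-w^*\|\le\|Bu-w\|+\|B\|\|u-u^*\|$. These two bounds give (G). □

## 3. The algorithm

Given symmetric positive definite matrices $P_k$ and penalties $\rho_k>0$, consider

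$$\begin{aligned}
u^{k+1}&=\arg\min_u\Big\{\langle\nabla H(u^k),u\rangle+\tfrac12\|u-u^k\|_{P_k}^2+\tfrac{\rho_k}2\|Bu-w^k+y^k/\rho_k\|^2\Big\},\\
w^{k+1}&=\arg\min_w\Big\{\phi(w)+\tfrac{\rho_k}2\|Bu^{k+1}-w+y^k/\rho_k\|^2\Big\},\\
y^{k+1}&=y^k+\rho_k(Bu^{k+1}-w^{k+1}).
\end{aligned}\tag{3.1}$$

With $\bar y^k=y^{k+1}+\rho_k\Delta w^k$, these updates are equivalent to

$$P_k\Delta u^k=-\nabla H(u^k)-B^{\mathsf T}\bar y^k,\qquad y^{k+1}\in\partial\phi(w^{k+1}),\qquad \Delta y^k=\rho_k(Bu^{k+1}-w^{k+1}).\tag{3.2}$$

We use the acceptance test of [3, 8]. Fix $\sigma,\xi\in(0,1)$ and $C\ge0$, and let $0\le\xi_k\le\min\{\xi,(1-1/k)^2\}$. Put

$$\begin{aligned}
h_k&=2\big[H(u^{k+1})-H(u^k)-\langle\nabla H(u^k),\Delta u^k\rangle\big],\\
T_k&=\|\Delta u^k\|_{P_k}^2+\rho_k\|Bu^{k+1}-w^k\|^2,\qquad\Omega_k=\sigma T_k-h_k.
\end{aligned}$$

For least squares, $h_k=\|A\Delta u^k\|^2$. Starting from $Q_1=0$, the test is

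$$Q_{k+1}:=\xi_kQ_k+\Omega_k\ge-C/k^2.\tag{3.3}$$

The BB value is

$$\delta_k^{\rm BB}=\frac{\langle\nabla H(u^k)-\nabla H(u^{k-1}),\Delta u^{k-1}\rangle}{\|\Delta u^{k-1}\|^2},$$

which we take to be zero if the denominator vanishes.

> **ALGORITHM 1. BOS with controlled stepsize growth.**
>
> Choose $\rho,\delta_{\min}>0$, $\theta>1$, numbers $\eta_k\in[0,1]$, and a point $z^1$. For $k=1,2,\dots$:
>
> **Step 1.** Set $\hat\delta_1=\delta_{\min}$. For $k>1$, set $\hat\delta_k=\max\{\delta_{\min},\,(1-\eta_k)\delta_{k-1},\,\delta_k^{\rm BB}\}$.
>
> **Step 2.** Let $\delta_k$ be the first of $\hat\delta_k,\theta\hat\delta_k,\theta^2\hat\delta_k,\dots$ for which the $u$-update with $P_k=\delta_kI$ and $\rho_k=\rho$ passes (3.3).
>
> **Step 3.** Complete the update (3.1).

BOSVS has an optional proximal term in $w$ with weight $\beta$. We take $\beta=0$, as do the experiments in [8].

For the general iteration (3.1), define

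$$M_k=\operatorname{diag}(P_k,\rho_kI,\rho_k^{-1}I),\qquad \nu_k=\|M_{k+1}-M_k\|.$$

Fix $a\in(0,1]$ and $K>0$. A run of (3.1) is *admissible* if (3.3) holds and $aI\preceq M_k\preceq a^{-1}I$ for all $k$. An integer interval $[j,k]$ is *calm* if $\sum_{i=j}^k\nu_i\le K$. We replace summability of $\nu_k$ by the following condition.

**(W$_n$)** The interval $[k,k+n]$ is calm for all sufficiently large $k$.

**PROPOSITION 3.1.** *Under (A), Algorithm 1 is well defined, and*

$$\delta_{\min}\le\delta_k\le\delta_{\max}:=\max\{\delta_{\min},\theta L/\sigma\}.$$

*Its runs are admissible with a constant $a$ independent of $z^1$ and $(\eta_k)$. If $\limsup\eta_k<1/(n+1)$, then (W$_n$) holds with $K=3\delta_{\max}$.*

*Proof.* If $\sigma\delta_k\ge L$, then $\Omega_k\ge0$, and hence $Q_{k+1}\ge\xi_kQ_k\ge-C/k^2$. The line search therefore terminates. Since $\delta_k^{\rm BB}\le L$, the bounds on $\delta_k$ follow by induction.

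On a sufficiently late window of $n+1$ steps, the $\eta_i$ sum to at most one. The decreases of $\delta_i$ in that window total at most $\delta_{\max}$. The increases exceed the decreases by at most $\delta_{\max}$. □

If $\eta_k\to0$, then (W$_n$) holds for every $n$ with the same $K$. This remains true, with $K=5\delta_{\max}$, if we reset $\eta_k=1$ along any sequence of iterations whose gaps tend to infinity. Our theory thus also permits infinitely many BB steps that are not restricted by (1.3).

## 4. Estimates over windows of iterations

Throughout this section, (A) holds and the run is admissible. For $k\ge2$, set

$$S_k=Q_k+\frac{C}{(k-1)^2}\ge0,\qquad r_k=\big(\|\Delta z^k\|^2+S_k\big)^{1/2},\qquad \bar z^k=(x^{k+1},\bar y^k).$$

By (3.2) and the Lipschitz continuity of $\nabla H$,

$$\|\bar z^k-z^k\|+\operatorname{dist}(0,F(\bar z^k))\lesssim r_k.\tag{4.1}$$

The first lemma is a version of the basic inequality in [8, 10], with the memory of the line search included in the energy.

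**LEMMA 4.1.** *For $k\ge2$ and every $z=(x,y)$,*

$$\begin{aligned}
&\|z^{k+1}-z\|_{M_k}^2+S_{k+1}+c_0r_k^2+2\big[\mathcal L(x^{k+1},y)-\mathcal L(x,\bar y^k)\big]\\
&\qquad\le\|z^k-z\|_{M_k}^2+S_k+C/k^2.
\end{aligned}\tag{4.2}$$

*Proof.* Convexity gives

$$\begin{aligned}
H(u^{k+1})-H(u)&\le\langle\nabla H(u^k),u^{k+1}-u\rangle+h_k/2,\\
\phi(w^{k+1})-\phi(w)&\le\langle y^{k+1},w^{k+1}-w\rangle.
\end{aligned}$$

By (3.2), $T_k=\|\Delta z^k\|_{M_k}^2+2\langle\Delta w^k,\Delta y^k\rangle$, and

$$\begin{aligned}
2\big[\mathcal L(x^{k+1},y)-\mathcal L(x,\bar y^k)\big]
&\le h_k-2\langle M_k\Delta z^k,z^{k+1}-z\rangle-2\langle\Delta w^k,\Delta y^k\rangle\\
&=\|z^k-z\|_{M_k}^2-\|z^{k+1}-z\|_{M_k}^2-(1-\sigma)T_k-\Omega_k.
\end{aligned}$$

For $k\ge2$, monotonicity of $\partial\phi$ gives $\langle\Delta w^k,\Delta y^k\rangle\ge0$. Hence $T_k\ge a\|\Delta z^k\|^2$. The recursion for $Q_k$ gives $-\Omega_k\le\xi S_k-S_{k+1}+C/k^2$. Thus (4.2) holds with $c_0=\min\{(1-\sigma)a,1-\xi\}$. □

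Let $\kappa_i=1+\nu_i/a$. Then $M_{i+1}\preceq\kappa_iM_i$ and $M_{i+1}^{-1}\preceq\kappa_iM_i^{-1}$. On a calm interval $[j,k]$, the product of the $\kappa_i$ is at most $\exp(K/a)$. Dividing by the partial products shows that, for nonnegative numbers $e_i,\alpha_i,\beta_i$,

$$e_{i+1}\le\kappa_i(e_i-\alpha_i+\beta_i)\ \ (j\le i\le k)\quad\Longrightarrow\quad e_{k+1}+\sum_{i=j}^k\alpha_i\lesssim e_j+\sum_{i=j}^k\beta_i.\tag{4.3}$$

Applied to the distance from a solution, (4.3) allows growth by a constant factor in each window. To prove boundedness, we compare instead with a nearby point of lower objective value.

**LEMMA 4.2.** *There is an integer $n_1$, depending only on the problem and $a,K,\sigma,\xi$, such that (W$_{n_1}$) implies*

$$\limsup_{k\to\infty}\big(\|z^k\|+S_k\big)\lesssim1.$$

*Proof.* We consider only indices $k\ge3$ with $C/k^2\le1$. By (3.2), $\|y^k\|\le\ell$ and $\|Bu^k-w^k\|\lesssim1$. Taking $z=\hat z=(\hat u,B\hat u,0)$ in (4.2) and using the Lipschitz continuity of $\phi$, we obtain

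$$\|z^{k+1}-\hat z\|_{M_k}^2+S_{k+1}+c_0r_k^2+2[\Phi(u^{k+1})-\Phi(\hat u)]\le\|z^k-\hat z\|_{M_k}^2+S_k+c_1.\tag{4.4}$$

Let $J_k=2[\Phi(u^k)-\Phi^*]+S_k$. The choice $\hat u=u^k$ gives

$$J_{k+1}+c_0S_k\le J_k+c_2.\tag{4.5}$$

We claim that there are constants $n$ and $\bar J$ with the following property. If $[k,k+n]$ is calm and $J_k\ge\bar J$, then $J_i\le J_k-1$ for some $i\in(k,k+n]$.

Suppose that no such $i$ exists. Then (4.5) gives

$$c_0S_k\le c_2+1,\qquad c_0\sum_{i=k}^{k+n-1}S_i\le nc_2+1.\tag{4.6}$$

For a number $t\ge1$ to be chosen below, put $\bar J=2t+(c_2+1)/c_0$. Then $\Phi(u^k)-\Phi^*\ge t$.

Since $U^*$ is bounded and $\Phi$ is convex, the sublevel sets of $\Phi$ are bounded. Fix $u^*\in U^*$. The point $u^*+(u^k-u^*)/(\Phi(u^k)-\Phi^*)$ lies in $\{\Phi\le\Phi^*+1\}$, so $\|u^k-u^*\|\lesssim\Phi(u^k)-\Phi^*$. It follows that

$$\hat u=u^k+\frac{t}{\Phi(u^k)-\Phi^*}(u^*-u^k)$$

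satisfies $\|\hat u-u^k\|\lesssim t$ and $\Phi(\hat u)\le\Phi(u^k)-t$. For $k\le i\le k+n-2$, our supposition gives

$$2[\Phi(u^{i+1})-\Phi(\hat u)]\ge2t-1-S_{i+1}.$$

Apply (4.3) to (4.4) with $e_i=\|z^i-\hat z\|_{M_i}^2+S_i$, $\alpha_i=2t$, and $\beta_i=1+c_1+S_{i+1}$. By (4.6),

$$(n-1)t\le c(t^2+n),$$

where $c\ge1$ is independent of $t$ and $n$. This is false if $t=4c$ and $n>t^2$, which proves the claim. Let $n_1$ be this $n$.

Starting at a sufficiently large index, move from $k$ to the index $i$ of the claim if $J_k\ge\bar J$, and to $k+1$ otherwise. Along these indices, $J$ eventually falls below $\bar J$ and then stays below $\bar J+c_2$. The gaps are at most $n_1$, so (4.5) gives $\limsup J_k\le\bar J+(n_1+1)c_2$. This bounds $u^k$ and $S_k$, and hence also $w^k$. □

When the proximal term is indefinite, the step lengths need not decrease. The next lemma shows that they cannot increase much on average. It uses the view of ADMM as an inexact proximal point method [16].

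**LEMMA 4.3.** *If $j\ge2$ and $[j,k]$ is calm, then*

$$\sum_{i=j}^kr_i^2\lesssim(k-j+1)\big(r_j^2+C/j^2\big).$$

*Proof.* Run the exact proximal point method [17] from $\zeta^j=z^j$ with the same metrics:

$$v^{i+1}:=M_i(\zeta^i-\zeta^{i+1})\in F(\zeta^{i+1}).$$

These points exist because $F$ is maximal monotone. For $i>j$, monotonicity gives $\langle v^i-v^{i+1},M_i^{-1}v^{i+1}\rangle\ge0$. Therefore

$$\|v^{i+1}\|_{M_i^{-1}}^2\le\|v^i\|_{M_i^{-1}}^2\le\kappa_{i-1}\|v^i\|_{M_{i-1}^{-1}}^2,$$

and $\|v^{i+1}\|\lesssim\|v^{j+1}\|$ for $j\le i\le k$.

Take $z=\zeta^{i+1}$ in (4.2) at iteration $i$. Use (2.1) and the identity

$$\|z^i-\zeta^{i+1}\|_{M_i}^2=\|z^i-\zeta^i\|_{M_i}^2+2\langle v^{i+1},z^i-\zeta^{i+1}\rangle-\|v^{i+1}\|_{M_i^{-1}}^2.$$

The result is

$$\begin{aligned}
&\|z^{i+1}-\zeta^{i+1}\|_{M_i}^2+S_{i+1}+c_0r_i^2+\|v^{i+1}\|_{M_i^{-1}}^2\\
&\qquad\le\|z^i-\zeta^i\|_{M_i}^2+S_i+C/i^2+2\langle v^{i+1},z^i-\bar z^i\rangle.
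\end{aligned}$$

By (4.1), the last term is at most $c\|v^{i+1}\|r_i$. For $i=j$, the first term on the right vanishes and $S_j\le r_j^2$. Hence $\|v^{j+1}\|^2\lesssim r_j^2+C/j^2$.

For general $i$, bound the last term by $\frac12c_0r_i^2+c\|v^{i+1}\|^2$. Apply (4.3) with $e_i=\|z^i-\zeta^i\|_{M_i}^2+S_i$ to obtain

$$\sum_{i=j}^kr_i^2\lesssim S_j+\sum_{i=j}^k\big(C/i^2+\|v^{i+1}\|^2\big).$$

The bounds on $v^{i+1}$ complete the proof. □

Let $d_k=\operatorname{dist}(x^k,X^*)$. We next show that this error cannot be concentrated at a few iterations.

**LEMMA 4.4.** *For every $\varepsilon>0$, there is an integer $n$, depending only on $\varepsilon$, the problem, and $a,K,\sigma,\xi$, such that*

$$d_{k+1}^2\le\varepsilon\sum_{j=k-n}^k\big(r_j^2+d_{j+1}^2+C/j^2\big)$$

*whenever $k-n\ge2$ and $[k-n,k]$ is calm.*

*Proof.* Put $d=d_{k+1}$, fix an integer $m\ge4/\varepsilon$, and take $n>m$. If $d_{j+1}\ge d/2$ for all $j\in[k-m,k]$, then the sum is at least $md^2/4\ge d^2/\varepsilon$.

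Otherwise, the iterates travel a distance of at least $d/2$ during the last $m$ steps. The Cauchy–Schwarz inequality gives

$$\sum_{i=k-m+1}^kr_i^2\ge\frac{d^2}{4m}.$$

By Lemma 4.3, every $j\in[k-n,k-m]$ then satisfies

$$r_j^2+\frac C{j^2}\ge\frac{d^2}{cm(k-j+1)}.$$

The harmonic series diverges, so the sum of these bounds is at least $d^2/\varepsilon$ for sufficiently large $n$. □

## 5. Convergence without summability

The first theorem allows both $P_k$ and $\rho_k$ to vary.

**THEOREM 5.1.** *Suppose that (A) holds and that an admissible run satisfies (W$_n$) for every $n$, with the same $K$. This is the case, in particular, if $\nu_k\to0$. Then*

$$\operatorname{dist}(z^k,Z)\to0,\qquad\Phi(u^k)\to\Phi^*,$$

*and*

$$\Phi(\mathbf u_k)-\Phi^*=\mathcal O\Big(\frac1k\Big[1+\sum_{j=1}^k\nu_j\Big]\Big).\tag{5.1}$$

*Proof.* By Lemma 4.2, the sequences $z^k$, $\bar z^k$, and $S_k$ are bounded. Let $\mathcal B$ be a closed ball that contains all $\bar z^k$ and meets $Z$. Define

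$$\omega(r)=\sup\{\operatorname{dist}(z,Z):z\in\mathcal B,\ \operatorname{dist}(0,F(z))\le r\}.$$

The graph of $F$ is closed, so $\omega(r)\to0$ as $r\to0$.

Fix $n$ and take $k$ large. For a fixed $z\in Z$, the bracket in (4.2) is nonnegative. Thus (4.3) and Lemma 4.2 give $\sum_{i=k-n}^{k-1}r_i^2\lesssim1$. Some $j\in[k-n,k-1]$ therefore has $r_j^2\lesssim1/n$. By (4.1),

$$\operatorname{dist}(z^j,Z)^2+S_j\lesssim\omega(c/\sqrt n)^2+1/n.$$

Apply (4.2) and (4.3) on $[j,k-1]$, with $z$ the point of $Z$ nearest to $z^j$. We obtain

$$\operatorname{dist}(z^k,Z)^2\lesssim\omega(c/\sqrt n)^2+\frac1n+\frac{nC}{(k-n)^2}.$$

Let $k\to\infty$ and then $n\to\infty$. This proves the first limit, and the second follows by continuity.

For $\|y\|\le\ell$, define

$$E_k(y)=\min_{x\in X^*}\|z^k-(x,y)\|_{M_k}^2+S_k.$$

If $x\in X^*$, then $\mathcal L(x,\cdot)=\Phi^*$. Hence (4.2) gives

$$E_{k+1}(y)+c_0r_k^2+2[\mathcal L(x^{k+1},y)-\Phi^*]\le E_k(y)+C/k^2+\chi_k,\tag{5.2}$$

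where

$$\chi_k=\min_{x\in X^*}\|z^{k+1}-(x,y)\|_{M_{k+1}}^2-\min_{x\in X^*}\|z^{k+1}-(x,y)\|_{M_k}^2.$$

Boundedness gives $\chi_k=\mathcal O(\nu_k)$, uniformly in $y$. Let $\mathbf w_k$ be the ergodic mean of $w^2,\dots,w^{k+1}$. Sum (5.2) and use convexity to obtain

$$\mathcal L((\mathbf u_k,\mathbf w_k),y)-\Phi^*\le\frac1{2k}\Big(\mathcal O(1)+\sum_{j=2}^k\chi_j\Big).\tag{5.3}$$

As in [8], choose $y\in\partial\phi(B\mathbf u_k)$. Then $\|y\|\le\ell$, and the left side is at least $\Phi(\mathbf u_k)-\Phi^*$. This proves (5.1). □

For a constant penalty, condition (G) removes the variation of the metric from the order of convergence.

**THEOREM 5.2.** *Suppose that (A) and (G) hold. There is an integer $n$, depending only on the problem and $a,K,\sigma,\xi$, with the following property. Every admissible run with constant $\rho_k$ that satisfies (W$_n$) obeys*

$$\sum_{k\ge2}\big(r_k^2+d_{k+1}^2\big)<\infty\tag{5.4}$$

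*and*

$$\Phi(\mathbf u_k)-\Phi^*=\mathcal O(1/k),\qquad\operatorname{dist}(\mathbf u_k,U^*)=\mathcal O(1/\sqrt k).\tag{5.5}$$

*Proof.* We will take $n\ge n_1$, so that Lemma 4.2 applies. The derivations of (5.2) and (5.3) used only boundedness and remain valid.

Since $\rho_k$ is constant, only the $u$-block of $M_k$ changes. Evaluate the first minimum in $\chi_k$ at a minimizer $x'$ of the second. Equivalence of the norms gives $\|x^{k+1}-x'\|\lesssim d_{k+1}$. Hence, for every $y$,

$$\chi_k\le c_3\nu_kd_{k+1}^2.\tag{5.6}$$

For large $k$, the iterates lie in a ball independent of the run. Apply (G) on this ball, and note that $\|Bu^{k+1}-w^{k+1}\|\lesssim r_k$. Inequality (5.2) with $y=y^*$ becomes

$$E_{k+1}(y^*)+c_4\big(r_k^2+d_{k+1}^2\big)\le E_k(y^*)+C/k^2+c_3\nu_kd_{k+1}^2.\tag{5.7}$$

Put $\varepsilon=c_4/(2c_3K)$, and choose $n\ge n_1$ large enough for Lemma 4.4. Let $k_0$ be so large that (5.7) holds for $k\ge k_0$, that $k_0-n\ge2$, and that $[j,j+n]$ is calm for all $j\ge k_0-n$. For every $k_1\ge k_0$, changing the order of summation gives

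$$\begin{aligned}
c_3\sum_{k=k_0}^{k_1}\nu_kd_{k+1}^2
&\le c_3\varepsilon\sum_{j=k_0-n}^{k_1}\big(r_j^2+d_{j+1}^2+C/j^2\big)\sum_{k=j}^{j+n}\nu_k\\
&\le\frac{c_4}2\sum_{j=k_0-n}^{k_1}\big(r_j^2+d_{j+1}^2+C/j^2\big).
\end{aligned}$$

Insert this in the sum of (5.7). The terms $r_j^2+d_{j+1}^2$ with $j\ge k_0$ are absorbed on the left. The remaining terms are bounded independently of $k_1$. This proves (5.4).

Since $\nu_k$ is bounded, (5.4) and (5.6) bound $\sum_{j=2}^k\chi_j$ from above, uniformly in $k$ and $y$. The objective estimate follows from (5.3). Finally, convexity of the squared distance gives

$$\operatorname{dist}(\mathbf u_k,U^*)^2\le\frac1k\sum_{j=1}^kd_{j+1}^2=\mathcal O(1/k).\qquad\square$$

Propositions 2.1 and 3.1 now give the first two results of the introduction.

**COROLLARY 5.3.** *Fix the parameters of Algorithm 1 other than $(\eta_k)$.*

1. *If (A) holds and $\eta_k\to0$, then $\operatorname{dist}(u^k,U^*)\to0$ from every starting point.*
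2. *For each problem (1.2), and more generally under (A) and (G), there is $\eta^*>0$ such that $\limsup\eta_k<\eta^*$ implies (5.4) and (5.5) from every starting point.*

The distance estimate in [8, Theorem 5.3] assumes a strong convexity property of $\phi$, which a norm lacks whenever $Bu^*\ne0$. Corollary 5.3 needs neither that property nor uniqueness of the solution.

## 6. Failure at every constant growth rate

We now show that no positive $\eta^*$ is valid for all problems. Let $N=2$, $l=1$, and

$$H(u)=\tfrac L2u_2^2,\qquad Bu=b(u_1+\gamma u_2),\qquad b>0,\qquad R=\rho b^2.\tag{6.1}$$

Thus $A=(0,\sqrt L)$ and $f=0$. We take either $\phi(w)=|w|$ or $\phi(w)=w^2/(2t)$ with $t>0$. In both cases, $u=0$ is the unique solution.

An orthogonal change of variables turns $B$ into a multiple of $(-1,1)$ and does not affect the algorithm. The first choice of $\phi$ is therefore a two-pixel TV problem. Replacing $(A,B,u)$ by $(\lambda A,\lambda B,u/\lambda)$ multiplies the parameters $\delta_k$ by $\lambda^2$. We may thus assume that $\delta_{\min}=1$.

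**LEMMA 6.1.** *Let $t\ge0$, and suppose that $\delta_k>0$ and $p_k,q_k,g_k,v_k\in\mathbb R$ satisfy*

$$p_k=(1+\rho t)q_k-\rho tq_{k-1},\qquad Rv_k=(1+\rho t)q_k-q_{k-1},\tag{6.2}$$

$$v_k-v_{k-1}=-(p_k+\gamma g_k)/\delta_k,\tag{6.3}$$

$$g_{k+1}=(1-L/\delta_k)g_k+\gamma(p_{k+1}-p_k).\tag{6.4}$$

*Set*

$$u_2^k=(g_k-\gamma p_k)/L,\qquad u_1^k=v_{k-1}-\gamma u_2^k,\qquad y^k=q_{k-1}/b,\qquad w^k=ty^k.$$

*Then (3.1) holds with $P_k=\delta_kI$ and $\rho_k=\rho$ in each of the following cases:*

- *$t>0$ and $\phi(w)=w^2/(2t)$;*
- *$t=0$, $\phi(w)=|w|$, and $|q_k|\le b$ for all $k$.*

*Moreover, if $(p_k,g_k)\ne0$, then*

$$\delta_{k+1}^{\rm BB}=\frac{Lg_k^2}{p_k^2+g_k^2},\qquad\Omega_k=\sigma\Big[\frac{p_k^2+g_k^2}{\delta_k}+\frac{(p_k-q_{k-1})^2}R\Big]-\frac{Lg_k^2}{\delta_k^2}.\tag{6.5}$$

*Proof.* Equation (6.2) gives $\bar y^k=p_k/b$ and the last relation in (3.2). Equations (6.3) and (6.4) give

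$$-\delta_k\Delta u^k=(p_k,g_k)=\nabla H(u^k)+B^{\mathsf T}\bar y^k.$$

The inclusion $y^k\in\partial\phi(w^k)$ holds in both cases. Formula (6.5) follows from these relations and $\rho(Bu^{k+1}-w^k)=\bar y^k-y^k$. □

We will construct sequences indexed by $k\in\mathbb Z$ such that

$$\delta_0=1,\qquad\delta_{k+1}=\max\{1,(1-\eta)\delta_k,\delta_{k+1}^{\rm BB}\},\qquad\Omega_k>0.\tag{6.6}$$

Started at index zero, such a sequence is a run of Algorithm 1 in which every first trial value is accepted. Conditions (6.2)–(6.4) and (6.6) are unchanged if $p,q,g,v$ are multiplied by a common nonzero number. The condition $|q_k|\le b$ can therefore be met for any periodic sequence.

The mechanism is the same in both examples. At a turning point of $u_1$, its increment nearly vanishes. The BB formula then sees mainly the curvature in $u_2$ and returns a large $\delta_k$. This holds $u_1$ near its extreme value while the multiplier builds up. The stored multiplier drives the next swing when $\delta_k$ falls.

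**THEOREM 6.2.** *Let $\eta_k\equiv\eta\in(0,1)$, and fix the other parameters of Algorithm 1 arbitrarily. There are a problem (6.1) with $\phi(w)=|w|$ and a starting point with the following properties. The iterates are periodic and stay away from the solution, the line search accepts every first trial value, and the ergodic means converge to a point that is not a solution.*

*Proof.* Take $t=\gamma=0$. Equations (6.2) and (6.3) reduce to $q=p$ and

$$p_k-2p_{k-1}+p_{k-2}+Rp_k/\delta_k=0.\tag{6.7}$$

Fix an even integer $n>2+8/\eta^3$, and let $\bar D=(1-\eta)^{1-n}$. For $D\in[1,\bar D]$, define an $n$-periodic sequence by

$$\delta_k=\max\{1,(1-\eta)^{k-1}D\},\qquad1\le k\le n.$$

In particular, $\delta_1=D$ and $\delta_0=\delta_n=1$.

*The oscillating coordinate.* We seek a solution of (6.7) with $p_{k+n}=-p_k$ and with $p_0$ small but nonzero. Impose $p_0=sp_1$ and $p_n=-sp_1$. Equations (6.7) for $2\le k\le n$ form the eigenvalue problem

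$$2p_j-p_{j-1}-p_{j+1}=Rp_{j+1}/\delta_{j+1},\qquad1\le j\le n-1.\tag{6.8}$$

For $s=0$, the matrix on the left has an inverse with positive entries. Its inverse times the matrix on the right, without the factor $R$, has a zero first column and positive entries elsewhere. Apply the Perron–Frobenius theorem to the trailing block. It gives a simple dominant eigenvalue $1/R>0$, and the full eigenvector is positive. Normalize it by $p_1=1$.

By simplicity and compactness, $R$ and this positive eigenvector depend continuously on $(D,s)$ for $D\in[1,\bar D]$ and sufficiently small $|s|$. The remaining equation, (6.7) for $k=1$ with $p_{-1}=-p_{n-1}$, is

$$\psi(D,s):=p_{n-1}-1+2s-R/D=0.$$

First let $s=0$ and $D=1$. Multiplying (6.7) by $p_k-p_{k-1}$ shows that $(p_k-p_{k-1})^2+Rp_k^2$ is nonincreasing for $1\le k\le n$. Hence $p_{n-1}^2\le1+R$, and $\psi(1,0)<0$.

Next let $s=0$ and $D=\bar D$. Denote the common value of the two sides of (6.8) by $m_j\ge0$, and note that $m_{n-1}=0$. Summation by parts gives

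$$np_1=\sum_j(n-j)m_j,\qquad np_{n-1}=\sum_jjm_j.$$

The sequence $p_0,\dots,p_n$ is concave and $p_n=0$, so $p_{n-1-i}\le(i+1)p_{n-1}$. Consequently $m_{n-2-i}\le(i+1)(1-\eta)^im_{n-2}$, and

$$n\le m_{n-2}\sum_{i\ge0}(i+2)(i+1)(1-\eta)^i=\frac{2m_{n-2}}{\eta^3},\qquad np_{n-1}\ge(n-2)m_{n-2}.$$

Thus $p_{n-1}\ge(n-2)\eta^3/2>4$. Also, $m_{n-2}\le2p_{n-2}-p_{n-1}\le3p_{n-1}$, which gives $R\le3\delta_{n-1}\le3D$. Hence $\psi(\bar D,0)>0$.

For every sufficiently small $s>0$, the intermediate value theorem now gives $D\in(1,\bar D)$ with $\psi(D,s)=0$. The extension $p_{k+n}=-p_k$ then solves (6.7) for all $k$.

*The coordinate that triggers the stepsize.* Let $L>D$ be the unique solution of

$$\prod_{k=1}^n(L/\delta_k-1)=1.$$

Since $\delta_n<D$, we have $L<2D$. The root is continuous in $D\in[1,\bar D]$, so $L-D$ is bounded away from zero independently of $s$. Because $n$ is even, every solution of (6.4) is $n$-periodic. Choose

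$$g_0=s\sqrt{D/(L-D)}.$$

Then $\delta_1^{\rm BB}=D$, and every $g_k$ is nonzero and $\mathcal O(s)$.

As $s\to0$, the numbers $p_1,\dots,p_{n-1}$ stay bounded away from zero, while $R$ and $\delta_k$ stay bounded. By (6.5), $\delta_{k+1}^{\rm BB}=\mathcal O(s^2)$ for $1\le k\le n-1$. The bracket in $\Omega_k$ is bounded away from zero for all $k$, while the subtracted term is $\mathcal O(s^2)$. Thus (6.6) holds for small $s$. The iterates are periodic, and $u_2^k=g_k/L\ne0$.

*The ergodic means.* From $Lg_k=\delta_k(g_k-g_{k+1})$ and periodicity,

$$L\sum_{k=1}^ng_k=\sum_{k=2}^n(\delta_{k-1}-\delta_k)(g_1-g_k).\tag{6.9}$$

The ratios $|g_{k+1}/g_k|=L/\delta_k-1$ are nondecreasing for $1\le k\le n$. The first is less than one, and their product is one. Hence $|g_k|<|g_1|$ for $2\le k\le n$.

The coefficients in (6.9) are nonnegative and not all zero, so the sum is nonzero. The second coordinate of $\mathbf u_k$ therefore has a nonzero limit. □

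If $\eta=1$, the rule has no memory that keeps $\delta_k$ large. We sustain the large values instead by a weak coupling $\gamma$.

**THEOREM 6.3.** *Let $\eta_k\equiv1$, and fix the other parameters of Algorithm 1 arbitrarily. Each of the following occurs for some problem (6.1) and starting point, with every first trial value accepted.*

1. *With $\phi(w)=|w|$, the iterates have period 12 and stay away from the solution.*
2. *With $\phi(w)=w^2/(2t)$ for some $t>0$, both $\limsup\|u^k\|^{1/k}$ and $\limsup\|\mathbf u_k\|^{1/k}$ exceed one.*

*Proof.* Fix $\Lambda\in[1,5/4)$. We seek a 6-periodic sequence $\delta_k$ and sequences $p,q,g,v$ in the six-dimensional space

$$\mathcal V=\{(x_k):x_{k+6}=-\Lambda x_k\}.$$

For small $|t|$, equation (6.2) determines $q$ and $Rv$ as linear functions of $p\in\mathcal V$, smoothly in $t$. At $t=0$, they are $q=p$ and $Rv_k=p_k-p_{k-1}$.

*Choice of variables.* Let $\epsilon>0$ be small. The eight unknowns are $p_2,p_3,p_4,p_5,R,G,\Gamma,\Pi$. Set

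$$L=\epsilon^{-6},\qquad\gamma=\epsilon^5\Gamma,\qquad p_0=\epsilon^7\Pi,\qquad p_1=1,$$

and define

$$\begin{aligned}
g_0&=\gamma(p_0+p_5/\Lambda),&g_1&=(1-L)g_0+\gamma(p_1-p_0),\\
g_2&=\epsilon^3G,&g_5&=0,\\
g_4&=\frac{\gamma(p_5-p_4)}{L-1},&g_3&=\big[\gamma(p_4-p_3)-g_4\big]\frac{g_2^2}{p_2^2}.
\end{aligned}$$

Take $\delta_0=\delta_4=\delta_5=1$ and

$$\delta_{k+1}=\frac{Lg_k^2}{p_k^2+g_k^2},\qquad k=0,1,2.\tag{6.10}$$

For these three indices, $1-L/\delta_{k+1}=-p_k^2/g_k^2$. The definitions make (6.4) an identity for $k=0,3,4,5$. Eight equations remain: (6.3) for $0\le k\le5$, and (6.4) for $k=1,2$.

Near any positive values of the unknowns, the quantities

$$\epsilon^{-5}g_0,\qquad\epsilon g_1,\qquad\epsilon^{-11}g_3,\qquad\epsilon^{-11}g_4,\qquad1/\delta_k$$

extend smoothly to $\epsilon=0$. At $\epsilon=0$,

$$\epsilon^{-5}g_0=-\epsilon g_1=\frac{\Gamma p_5}\Lambda,\qquad\frac1{\delta_1}=\frac1{\delta_2}=0,\qquad\frac1{\delta_3}=\frac{p_2^2}{G^2},\qquad\gamma g_k=0.$$

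*The limiting system.* Multiply (6.3) by $R$. Divide (6.4) by $\epsilon^3$ for $k=1$ and by $\epsilon^5$ for $k=2$. The resulting equations are smooth near $(\epsilon,t)=(0,0)$. At that point, up to nonzero constant factors, they are

$$\begin{gathered}
p_5-\Lambda=0,\qquad p_4-2p_5=0,\qquad p_2-2=0,\\
(1+R)p_4-2p_3+p_2=0,\qquad(1+R)p_5-2p_4+p_3=0,\\
p_3-2p_2+1+\frac{Rp_3p_2^2}{G^2}=0,\\
\frac{G\Lambda^2}{\Gamma^2p_5^2}-\Gamma(p_3-p_2)=0,\qquad G-\frac{\Pi^2\Lambda}{\Gamma p_5}=0.
\end{gathered}\tag{6.11}$$

The first six come from (6.3) for $k=1,0,2,4,5,3$, respectively. The last two come from (6.4) for $k=2,1$. A positive solution is given by

$$\begin{gathered}
p_2=2,\qquad p_3=2\Lambda+\tfrac12,\qquad p_4=2\Lambda,\qquad p_5=\Lambda,\qquad R=1-\frac1{2\Lambda},\\
G^2=\frac{4Rp_3}{3-p_3},\qquad\Gamma^3=\frac G{p_3-2},\qquad\Pi^2=G\Gamma.
\end{gathered}$$

Order the unknowns as $p_5,p_4,p_2,(p_3,R),G,\Gamma,\Pi$. The Jacobian of (6.11) is then block lower triangular. Its first three diagonal entries are one, and its $2\times2$ block has determinant $-2p_5-p_4=-4\Lambda$. Its last three diagonal entries are

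$$-\frac{8Rp_3}{G^3},\qquad-3(p_3-2),\qquad-\frac{2\Pi}\Gamma.$$

All are nonzero. The implicit function theorem gives a solution of (6.2)–(6.4) for all sufficiently small $\epsilon>0$ and $t\ge0$.

*Verification of the stepsize rule.* As $(\epsilon,t)\to0$,

$$\frac{\delta_1}L\to1,\qquad\frac{\delta_2}L\to1,\qquad\delta_3\to\frac{Rp_3}{3-p_3}\ge\frac52.$$

Thus the three BB values in (6.10) exceed $\delta_{\min}=1$. For $k=3,4,5$, we have $\delta_{k+1}^{\rm BB}=\mathcal O(\epsilon^{16})$, so the rule returns one, as required.

For $0\le k\le5$, the term $Lg_k^2/\delta_k^2$ is $\mathcal O(\epsilon^4)$. The six differences $p_k-q_{k-1}$ tend to

$$1,\qquad1,\qquad1,\qquad2\Lambda-\tfrac32,\qquad-\tfrac12,\qquad-\Lambda.$$

None is zero. By (6.5), $\Omega_k>0$ for small $\epsilon$ and $t$. Homogeneity extends (6.6) to all $k$.

*Conclusion.* The numbers $Rv_k$ have the same six nonzero limits. Hence $u^k\ne0$ for all $k$, and $u^{k+6}=-\Lambda u^k$.

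For part 1, take $\Lambda=1$ and $t=0$, and scale the orbit so that $|q_k|\le b$. For part 2, take $\Lambda=9/8$ and a small $t>0$. Then $\|u^k\|^{1/k}\to\Lambda^{1/6}>1$. The identity $u^{k+1}=k\mathbf u_k-(k-1)\mathbf u_{k-1}$ gives $\limsup\|\mathbf u_k\|^{1/k}\ge\Lambda^{1/6}$. □

**REMARK 6.4.** Theorem 6.3 also applies to BOSVS exactly as stated in [8], once its Step 3 is deleted. There are two differences to check.

First, BOSVS allows $\beta>0$. This has no effect when $w^k\equiv0$. For quadratic $\phi$, the relation $w^{k+1}=ty^{k+1}$ becomes $w^{k+1}=t(y^{k+1}-\beta\Delta w^k)$. On $\mathcal V$, the sequences $q$ and $Rv$ are still linear functions of $p$ that are smooth in $t$ and have the same values at $t=0$. The proof uses nothing else about (6.2).

Second, BOSVS takes $\hat\delta_1=1$, which is some fixed $\hat\delta>0$ after our normalization. Start at index 3 of the constructed orbit, and replace $u^3$ by $u^4-d$, where

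$$(\hat\delta I-A^{\mathsf T}A)d=-\nabla H(u^4)-B^{\mathsf T}\bar y^3=-\big(p_3,\ g_4+\gamma(p_3-p_4)\big).$$

By (3.2), the step with parameter $\hat\delta$ arrives at $z^4$. Here $d_1=-p_3/\hat\delta$ and $d_2=\mathcal O(\epsilon^{11})$. For small $\epsilon$, this step is accepted and the next BB value is less than one. The run then follows the orbit.

## 7. Conclusion

For Lipschitz regularizers under assumption (A), Bregman operator splitting with a line search does not need summable stepsize changes. It is enough that the permitted relative growth of the stepsize tend to zero. For least squares with a sum of Euclidean norms, this weaker condition preserves the ergodic $\mathcal O(1/k)$ rate. Each such problem tolerates some positive constant growth rate, but no positive rate is tolerated by all of them, even with two unknowns. In particular, BOSVS needs a safeguard in addition to its line search.

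The constants and the threshold $\eta^*$ depend on the problem, and we have not estimated them sharply. The counterexamples are exact orbits, and we do not claim that they attract nearby starting points. The convergence results do not cover non-Lipschitz regularizers or the variant with $\beta>0$.
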